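# Gradient Descent for Matrix Factorization Can Diverge from Small Initializations Below the Stability Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Balanced minimizers of matrix factorization are linearly stable under gradient descent when $\eta\sigma_1<1$, where $\eta$ is the step size and $\sigma_1$ is the top singular value of the target. In several rank-1 models, state-dependent Lyapunov certificates give a dimension-independent region of bounded trajectories throughout this range. We prove that this fails at arbitrary width. There is a constant $c<1$ such that, for every value of $\eta\sigma_1$ in $[c,1)$ and every large $d$, gradient descent on some $d\times d$ problem diverges from an open set of initializations of spectral norm $O((\eta\log d)^{-1/2})$.

The proof also shows that the catapult window, which covers sharpness from $2/\eta$ to $4/\eta$ in the scalar model, closes completely in the worst case as the width grows. In the other direction, a matrix-valued certificate gives dimension-free boundedness for $\eta\sigma_1<1/3$.

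## 1 Introduction

Matrix factorization fits a target $X\in\mathbb R^{m\times n}$ by minimizing
$$
\mathcal R(A,B)=\tfrac12\|BA^\top-X\|_F^2,\qquad A\in\mathbb R^{n\times r},\ B\in\mathbb R^{m\times r}.
$$
We call $r$ the width. At a balanced global minimizer the sharpness, meaning the top Hessian eigenvalue, equals $2\sigma_1$. The stability threshold of gradient descent (GD) is therefore $\eta\sigma_1=1$.

Gradient flow conserves the imbalance $\Lambda=A^\top A-B^\top B$ [4]. Finite steps change it, and global analyses of GD must bound this change. At general width, the standard analyses use a step size or an initialization that shrinks with the dimension [6, 15].

At width one, no such loss is apparent. Liang and Montúfar [10] determined the scalar convergence region. Moon [12] expressed it through nested invariant ellipsoids and obtained dimension-independent regions for rank-1 and isotropic targets, for all $\eta\sigma_1<1$. That paper conjectures the same for every target at width one, and asks when such certificates can be established in higher dimensions. This leads to a basic question. Given $\eta\sigma_1<1$, is there an initialization scale that keeps GD bounded in every dimension and at every width? We measure scale in spectral norm, the norm that standard initializations keep bounded as the dimensions grow.

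The answer is no, and two mechanisms are responsible. First, when many modes are learned one after another, the change in each entry of $\Lambda$ depends on the order of learning. GD then applies a triangular truncation to $\Lambda$, which multiplies its norm by order $\log r$. Second, an unstable oscillation between two modes flattens one and sharpens the other. With enough modes, this exchange can be repeated until the trajectory diverges.

We also construct a certificate that works at every width for smaller steps. A dimension-free critical step size therefore exists, and it lies strictly below the stability threshold. Appendix E discusses earlier work.

## 2 Preliminaries

### 2.1 Normalization and direct sums

Write $x=(A,B)$ and $\|x\|=\max(\|A\|,\|B\|)$, with spectral norms. With $E=X-BA^\top$, the GD map $G$ is
$$
A^+=A+\eta E^\top B,\qquad B^+=B+\eta EA .
$$
Rescaling to $(\sqrt\eta A,\sqrt\eta B,\eta X)$ makes $\eta=1$. We use this normalization except in the statements of the theorems and the corollary. If $\Delta$ denotes a one-step increment, then
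$$
\Delta\Lambda=\Delta A^\top\Delta A-\Delta B^\top\Delta B. \tag{1}
$$

GD commutes with orthogonal changes of basis. It also commutes with **direct sums**, in which $X$, $A$ and $B$ are all block diagonal. To **add a mode** of strength $s>0$, replace $X$ by $X\oplus(s)$ and append a zero row to each factor. These rows stay zero along an orbit.

Suppose $BA^\top=X$ and $B$ has full row rank. The nearby exact factorizations form a manifold whose tangent space is the kernel of the Hessian. The other Hessian eigenvalues are those of $F\mapsto FAA^\top+BB^\top F$, namely
$$
\alpha_j+\beta_i,\qquad \alpha_j\in\operatorname{spec}(AA^\top),\quad \beta_i\in\operatorname{spec}(BB^\top). \tag{2}
$$
Adding a mode keeps the point stationary and adds the Hessian block
$$
\begin{pmatrix}B^\top B&-sI\\-sI&A^\top A\end{pmatrix}. \tag{3}
$$
The nullity of (3) is the multiplicity of $s$ as a singular value of $BA^\top$. Its kernel is generated by rotating the new rows into the corresponding singular spaces. So after any number of modes are added, the Hessian kernel is still the tangent space of a manifold of fixed points.

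### 2.2 Escape

Assume $\|X\|\le1$. Put $y=\|BA^\top\|$, $S=\|A\|^2+\|B\|^2$, and
$$
\mathcal O=\{y>y_0,\ S<y^{3/2}\},
$$
where $y_0$ is a large absolute constant. A point **escapes** if its orbit enters $\mathcal O$, and is **tame** otherwise. It is **safe** if it has a neighborhood of tame points. The tame set is closed and forward invariant.

**Lemma 1.**

1. An escaping orbit satisfies $y_t\to\infty$. If $x$ escapes and $q$ is a fixed point of another problem, then $x\oplus q$ escapes.
2. In the scalar problem, a global minimizer with $|\Lambda|$ sufficiently large is not safe.

### 2.3 Regular fixed points

An orbit is **nonsingular** if $DG$ is invertible at each of its points. A fixed point $p$ is **regular** if neither $0$ nor $-1$ is an eigenvalue of $DG(p)$, and $\ker(DG(p)-I)$ is the tangent space of a manifold of fixed points. Let $W^u(p)$ be the set of points having a backward orbit that converges to $p$.

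We use the reduction principle [7, 13]: near a fixed point, a smooth local diffeomorphism is topologically conjugate to the product of its restriction to a center manifold and its linear hyperbolic part. Near a regular point, $G$ therefore has the form
$$
(z_c,z_s,z_u)\mapsto(z_c,L_sz_s,L_uz_u), \tag{4}
$$
with $L_s$ contracting and $L_u$ expanding.

**Lemma 2.** Let $p$ be regular, and let $Z$ be closed and forward invariant.

1. Let $x_t\to p$ be a nonsingular orbit, and let $z$ range over a compact subset of the local unstable manifold of $p$. For every large $T$ there are orbits $(x_t^z)$, continuous in $z$, such that, uniformly in $z$ as $T\to\infty$,
$$
\max_{0\le t\le T/2}\|x_t^z-x_t\|\to0,\qquad \max_{T/2\le t\le T}\|x_t^z-G^{t-T}z\|\to0 .
$$
In particular, $x_0\in\operatorname{int}Z$ implies $W^u(p)\subseteq Z$.
2. If fixed points $p_j\to p$ satisfy $W^u(p_j)\subseteq Z$, then $W^u(p)\subseteq Z$.
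3. If $p$ has no contracting direction, every nearby point lies in $W^u(p')$ for a nearby fixed point $p'$. If $p$ has no expanding direction, every nearby point converges to a nearby fixed point, and the limit map is continuous and open.

Both lemmas are proved in Appendix A.

## 3 Gradient Descent Dynamics at Large Width

**Theorem 3 (Divergence below the stability threshold).** There are absolute constants $c<1$ and $d_0$ with the following property. Let $\eta>0$, $s\in[c,1)$ and $d\ge d_0$. There are a target $X\in\mathbb R^{d\times d}$ with $\eta\sigma_1=s$, and a nonempty open set of initializations $A_0,B_0\in\mathbb R^{d\times d}$ with
$$
\eta\max(\|A_0\|^2,\|B_0\|^2)<\frac{2}{\log d},
$$
for which GD with constant step size $\eta$ satisfies $\mathcal R(A_t,B_t)\to\infty$.

The proof has four steps.

**Step 1. The imbalance cascade.** In the scalar model with $\eta\sigma_1<1$, every minimizer of sharpness below $4/\eta$ is interior to a bounded invariant ellipse [10, 12]. None of this margin above $2/\eta$ is uniform in the width.

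**Theorem 4 (Closing of the catapult window).** Let $0<\eta\sigma<1$ and $\delta>0$. For some $k$, the problem with target $\sigma I_k$ and width $k$ has a global minimizer of sharpness less than $(2+\delta)/\eta$, every neighborhood of which contains a nonempty open set of divergent initializations.

We need a more precise form. Fix $\sigma\in(0,1)$. Every minimizer for $\sigma I_k$ at width $k$ is orthogonally equivalent to some
$$
p(\boldsymbol\alpha)=\bigl(\operatorname{diag}(\sqrt{\alpha_i}),\ \operatorname{diag}(\sigma/\sqrt{\alpha_i})\bigr).
$$
We call the $\alpha_i$ its **levels**. Put
$$
\alpha_c=1+\sqrt{1-\sigma^2},\qquad \varphi(\kappa)=2-\sigma^2/\kappa .
$$
Then $\alpha_c<\varphi(\kappa)<\kappa$ for $\kappa>\alpha_c$. Call the minimizer **repelling** if $\max\alpha_i>\alpha_c$ and $\min\alpha_i>\varphi(\max\alpha_i)$. By (2), it is then regular with no contracting direction.

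**Proposition 5.** For every $\kappa>\alpha_c$, some repelling minimizer with all levels below $\kappa$ is not safe.

Such a minimizer has sharpness below $\kappa+\sigma^2/\alpha_c=2+\kappa-\alpha_c$, so Theorem 4 follows. Appendix B proves the proposition.

**Step 2. Amplification of a small imbalance.** The cascade needs imbalance above $\alpha_c-\sigma^2/\alpha_c=2\sqrt{1-\sigma^2}$. We produce a fixed amount of imbalance from vanishing initializations, using only a small singular value $\tau$.

**Proposition 6.** For all $\tau\in(0,1/8)$ outside a countable set, there is $g_1>0$ such that the following holds for all large $r$. Consider the target $(\tau I_r\ \ 0)\in\mathbb R^{r\times2r}$ at width $r$. For each $g\in(0,g_1)$, some global minimizer with $\lambda_{\max}(\Lambda)=g$ and $\|\Lambda\|\le\tau$ lies in the closure of the set of limits of orbits with $\|x_0\|^2<1/\log r$.

The proof is in Appendix C.

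**Step 3. Transfer to the top singular value.** Add a mode of strength $\sigma$ close to $1$. An imbalanced column can move to this mode, keep a fixed fraction of its imbalance, and converge to an unstable minimizer. This is Lemma 12 in Appendix D.

**Step 4. Assembly.** We choose $\sigma$ so close to $1$ that the transferred imbalance exceeds $2\sqrt{1-\sigma^2}$, and take a direct sum of $k$ such orbits. If every small initialization were tame, Lemma 2 would make the minimizer of Proposition 5 safe. Appendix D derives this contradiction.

## 4 A Matrix-Valued State-Dependent Certificate

Theorem 3 excludes, for $\eta\sigma_1$ near $1$, bounded invariant sets of any shape that contain a spectral ball of dimension-independent radius. For smaller steps, such sets exist and are explicit.

For an $m\times n$ matrix $F$, write $\widehat F=\begin{pmatrix}0&F^\top\\F&0\end{pmatrix}$. Put $Y=BA^\top$, $D=\operatorname{diag}(AA^\top,BB^\top)$ and $J=\operatorname{diag}(I_n,-I_m)$. For $\theta\in(0,1)$ and $\lambda\in\mathbb R$, define the **certificate**
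$$
\mathcal P(\lambda)=D+\theta\widehat Y+\frac{1-\theta^2}{\theta}\widehat X-\lambda J .
$$
In the scalar model with $X=1$, the discriminant of $\det\mathcal P(\lambda)$ has as a factor the certificate of [12] at state $\delta=2\theta$.

With $\nu=\theta^2\lambda/(1-\theta^2)$, one step gives the quotient–remainder identity
$$
\mathcal P^+=(I+\theta\widehat E)\,\mathcal P\,(I+\theta\widehat E)-(1-\theta^2)\,\widehat E\,\bigl(2I-D+\theta\widehat E-\nu J\bigr)\,\widehat E. \tag{5}
$$
To check it, write $\{M,N\}=MN+NM$. The update gives
$$
\mathcal P^+=\mathcal P+\{\widehat E,\widehat Y+\theta D\}+\widehat E(D+\theta\widehat Y)\widehat E .
$$
Now use $\{\widehat E,J\}=0$ together with
$$
\widehat Y+\theta D=\theta\mathcal P-(1-\theta^2)\widehat E+\theta\lambda J,\qquad
D+\theta\widehat Y=\theta^2\mathcal P+(1-\theta^2)(D-\theta\widehat E+\nu J).
$$

**Theorem 7.** Let $X\ne0$ and $\lambda>0$. If $\|x_0\|^2\le\lambda$ and $\eta(\lambda+\sqrt{\lambda\sigma_1}+6\sigma_1)\le2$, then $\|x_t\|^2\le\lambda+2\sigma_1$ for all $t$, in every dimension and at every width.

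*Proof.* Take $\theta^2=\sigma_1/(\lambda+\sigma_1)$, so that $\nu=\sigma_1$. Let $K$ be the set where $\mathcal P(\lambda)$ has at most $m$ positive eigenvalues and $\mathcal P(-\lambda)$ has at most $n$. The diagonal blocks show that $x_0\in K$.

The lower right block of $\mathcal P(\lambda)$ is positive definite, so on $K$ its Schur complement is negative semidefinite. Thus, for each unit $a\in\mathbb R^n$, some $b\in\mathbb R^m$ satisfies
$$
0\ge|\theta A^\top a+B^\top b|^2+(1-\theta^2)|A^\top a|^2+\tfrac{2(1-\theta^2)}{\theta}\,b^\top Xa+\lambda|b|^2-\lambda .
$$
Dropping the first term and minimizing over $b$ gives $|A^\top a|^2\le\lambda+2\sigma_1$. The same bound for $B$ comes from $\mathcal P(-\lambda)$. Hence, on $K$,
$$
\|D-\theta\widehat E\pm\nu J\|\le(1+\theta)(\lambda+3\sigma_1)\le\lambda+\sqrt{\lambda\sigma_1}+6\sigma_1\le2 .
$$
The subtracted term in (5) is therefore positive semidefinite for both signs of $\lambda$. A congruence cannot increase the number of positive eigenvalues, so $K$ is forward invariant. ∎

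**Corollary 8.** Let $c_*$ be the supremum of those $s$ for which some $\varepsilon>0$ keeps every orbit with $\eta\sigma_1\le s$ and $\eta\|x_0\|^2\le\varepsilon$ bounded, in all dimensions and widths. Then $\tfrac13\le c_*<1$.

## 5 Conclusion

Linear stability of the balanced minimizers does not determine which step sizes are safe uniformly in the dimension. A certificate exists at every width for $\eta\sigma_1<1/3$, but none can cover a fixed spectral ball at step sizes close to the threshold.

The divergence results are worst-case statements. The divergent sets are open, but we give no lower bound on their probability under random initialization, and their points are small in spectral norm rather than Frobenius norm. Our constant $c$ is not explicit, and the value of $c_*$ remains open.

## Appendix A. Proofs of the preliminary lemmas

*Proof of Lemma 1.* (1) We have $S^+\le(y+2)^2S$ and
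$$
Y^+=Y+EAA^\top+BB^\top E+EY^\top E .
$$
On $\mathcal O$, this gives $y^+\ge y^3-O(y^{5/2})\ge y^3/2$ and $S^+/(y^+)^{3/2}\le6/y$. So $\mathcal O$ is invariant, $y_t\to\infty$ and $S_t/y_t^{3/2}\to0$. Both limits persist when a fixed summand is added.

(2) Let $e=X-ab$. Then $\Lambda^+=(1-e^2)\Lambda$ and $e^+=e(1-S-e\,ab)$. Assume $|\Lambda_0|\ge6$. By induction, as long as $|e_t|\le1/2$, the number $|e_t|$ at least doubles at each step, $\sum e_t^2\le1/3$, and $S_t\ge|\Lambda_t|\ge2|\Lambda_0|/3$.

Take an arbitrarily short segment from the minimizer to a point with $e\ne0$. By the intermediate value theorem, some point on it has $\max_{t\le T}|e_t|=|e_T|=1/2$ for some $T$. Then $y_{T+1}\ge S_T/2-2$ and $S_{T+1}\le9S_T/4$. For large $|\Lambda_0|$, this iterate lies in $\mathcal O$. ∎

*Proof of Lemma 2.* In the coordinates (4), we have $x_{t_0}=(0,z_s,0)$ for a large $t_0$. For $z=(0,0,z_u)$, start at time $t_0$ from $(0,z_s,L_u^{t_0-T}z_u)$, and pull this point back to time $0$ by a local inverse of $G^{t_0}$. This gives (1). Parts (2) and (3) are read directly from (4). ∎

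## Appendix B. The imbalance cascade

### B.1 One exchange of imbalance

**Lemma 9.** Fix $\kappa>\alpha_c$. For small $\delta>0$, there is a two-sided orbit within $O(\delta)$ of $p_0=p(\kappa,\varphi(\kappa))$ that converges to $p(\kappa,\varphi(\kappa)-\delta)$ in forward time. In backward time it converges to a minimizer with both levels in $(\varphi(\kappa),\kappa)$.

*Proof.* For nearby minimizers, write $\beta_i=\sigma^2/\alpha_i$ and $d=\alpha_2+\beta_1-2$. At $p_0$ we have $d=0$, and the other three eigenvalues in (2) exceed $2$. Take a center manifold of high finite smoothness. It is five-dimensional and contains the nearby minimizers.

Choose coordinates $(z,\xi)$ on it, centered at $p_0$, such that the minimizers are $\{\xi=0\}$ and $\partial_\xi$ is there the unit eigenvector for the Hessian eigenvalue $2+d$. Then
$$
z^+=z+\xi^2V(z)+O(\xi^3),\qquad \xi^+=-(1+d(z))\xi+b(z)\xi^2+O(\xi^3).
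$$

At $p_0$, this eigenvector is $(\sqrt{\beta_1}\,e_2e_1^\top,\sqrt{\alpha_2}\,e_1e_2^\top)/\sqrt2$. The derivative of $\Lambda$ vanishes on all vectors normal to the minimizer manifold. Comparing the $\xi^2$ terms in (1) at $z=0$ therefore gives
$$
D\Lambda[V(0)]=2\operatorname{diag}(\beta_1,-\alpha_2).
$$
The eigenvalues of $\Lambda$ are $\alpha_i-\beta_i$. Hence, along $V(0)$, the level $\alpha_1$ increases, while $\beta_1$ and $\alpha_2$ decrease at the respective rates
$$
k_1=\frac{2\beta_1^2}{\alpha_1+\beta_1}<1,\qquad k_2=\frac{2\alpha_2^2}{\alpha_2+\beta_2}>1 .
$$

Put $k_0=k_1+k_2$. In a region $|z|+|\xi|\le K\delta$, two steps give
$$
z^{++}=z+2\xi^2(V(0)+O(\delta)),\qquad d^{++}=d-2k_0\xi^2(1+O(\delta)),
$$
$$
\xi^{++}=\xi(1+2d+O(\delta^2)).
$$
Thus $d^2+k_0\xi^2$ changes by $O(\delta^2\xi^2)=O(\delta^2)\,|d^{++}-d|$.

Take a point with $\xi\ne0$ on the stable curve of $p(\kappa,\varphi(\kappa)-\delta)$, within $\delta^2$ of that minimizer, and iterate $G^{-2}$ on the center manifold. While the orbit stays in the region, $d$ increases and
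$$
d^2+k_0\xi^2=\delta^2+O(\delta^3),\qquad z-z_{\rm start}=-\frac{d+\delta}{k_0}V(0)+O(\delta^2).
$$
For a fixed large $K$ and small $\delta$, these estimates keep the orbit in the region. So $d$ converges, $\sum\xi^2<\infty$, and the orbit converges to a minimizer with $d=\pm\delta+O(\delta^2)$. The negative sign is impossible, because $|\xi|$ would then grow under $G^{-2}$.

The backward limit therefore has $\alpha_1<\kappa$ and
$$
\alpha_2=\varphi(\kappa)+(2k_2/k_0-1)\delta+O(\delta^2)>\varphi(\kappa).\qquad∎
$$

### B.2 Proof of Proposition 5

Call a fixed point $p$ **good** if every point of $W^u(p)$ is tame. We use three facts.

- Safe fixed points are good.
- If $p\oplus q$ is good, then $p$ is good, by Lemma 1(1).
- If $p(\boldsymbol\alpha)$ is good for a dense subset of an open set of repelling $\boldsymbol\alpha$, then all these minimizers are safe, by Lemma 2(2)–(3).

Let $\mathsf P(\kappa)$ assert that, for every $k$, all repelling minimizers with levels below $\kappa$ are safe. By Lemma 1(2), it fails for large $\kappa$. Suppose it holds for some $\kappa>\alpha_c$. It then holds at the supremum of such values, which we again call $\kappa$. We prove $\mathsf P(\kappa+\varepsilon)$ for some $\varepsilon>0$, a contradiction.

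Fix a small $\delta$ in Lemma 9, and put $\bar\alpha=\varphi(\kappa)-\delta>\alpha_c$. The orbit of that lemma is nonsingular, its forward limit is regular, and its backward limit is repelling. Perturb it using (4) at the forward limit and Lemma 2(3) at the backward limit. For some $\varepsilon>0$ and every $\alpha\in[\kappa,\kappa+\varepsilon)$, we obtain an orbit $\Gamma^\alpha$ within $O(\delta)$ of $p_0$. It runs from a minimizer with levels in $(\varphi(\kappa),\kappa)$ to $p(\alpha,\bar\alpha)$.

Let $\boldsymbol\alpha$ be repelling, with $\kappa\le\max\alpha_i<\kappa+\varepsilon$ and $\varphi(\alpha_i)\ne\bar\alpha$ for all $i$. Form the direct sum of the orbits $\Gamma^{\alpha_i}$ for $\alpha_i\ge\kappa$ and the constant orbits $p(\alpha_i)$ for $\alpha_i<\kappa$. Its backward limit has all levels in $(\varphi(\kappa),\kappa)$ and is therefore safe. So are its sufficiently early points.

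This orbit stays within $O(\delta)$, in spectral norm, of a minimizer with levels in $[\varphi(\kappa),\kappa]$. The Hessian there has spectrum in $\{0\}\cup[2,\infty)$. On spectral balls, the Hessian is Lipschitz in $\|x\|$ with a dimension-free constant. The orbit is thus nonsingular for small $\delta$, uniformly in $k$.

Its forward limit $p(\boldsymbol\alpha)\oplus p(\bar\alpha,\dots,\bar\alpha)$ is regular by (2), and hence good by Lemma 2(1). So $p(\boldsymbol\alpha)$ is good. The three facts now give $\mathsf P(\kappa+\varepsilon)$. ∎

## Appendix C. Amplification of the imbalance

### C.1 Two transmission factors

For $\tau\in(0,1)$ and $\zeta>0$, let $(w_t)_{t\in\mathbb Z}$ be the orbit of
$$
w^+=w(1+\tau-w^2),\qquad w_t\sim\zeta(1+\tau)^t\quad(t\to-\infty).
$$
It converges to $\sqrt\tau$. Indeed, $y=1+\tau-w^2$ satisfies $y^+=(1-w^2y)\,y+(w^2y)\,y^{-1}$ with $0<w^2y<1$, so $|\log y|$ strictly decreases unless $y=1$. The convergence is geometric because $|1-2\tau|<1$.

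For $\mu\in\{0,\tau\}$, consider
$$
q^+=(1-\tau-\mu)q+w\ell,\qquad \ell^+=\ell+\Delta w\,\Delta q. \tag{6}
$$
Summing from $-\infty$ gives a unique solution with $\ell_t\to1$ and $q_t=O(w_t)$ as $t\to-\infty$. Denote $\lim_{t\to+\infty}\ell_t$ by $u(\zeta)$ for $\mu=0$ and by $v(\zeta)$ for $\mu=\tau$. Convergence at both ends is geometric, locally uniformly for nearby complex parameters. So $u$ and $v$ are real analytic in $(\tau,\zeta)$.

**Lemma 10.** For all $\tau\in(0,1)$ outside a countable set, there are $\zeta_1,\zeta_2$ with
$$
\Theta:=u(\zeta_1)v(\zeta_2)-u(\zeta_2)v(\zeta_1)>0 .
$$

*Proof.* By analyticity, it suffices to show that the Wronskian of $u$ and $v$ is nonzero at one pair $(\tau,\zeta)$.

At $\tau=1$, there is an increasing orbit from $0$ with $w_{-1}=(\sqrt5-1)/2$ and $w_0=1$. It avoids the critical point of the cubic. We may therefore parametrize nearby orbits by $w_0=\sqrt\tau+\epsilon$, and $(q_0,\ell_0)$ is analytic near $(\tau,\epsilon)=(1,0)$.

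At $\epsilon=0$ and for $t\ge0$, we have
$$
\Delta w_t=0,\qquad \partial_\epsilon\Delta w_t=-2\tau(1-2\tau)^t,\qquad \Delta q_t=(1-\tau-\mu)^t\Delta q_0 .
$$
For $\tau<1$, this gives
$$
\ell_\infty=\ell_0,\qquad \partial_\epsilon\ell_\infty=\partial_\epsilon\ell_0-\frac{2\tau\,\Delta q_0}{1-(1-2\tau)(1-\tau-\mu)} .
$$
As $\tau\uparrow1$, the denominator tends to $1$ for $\mu=0$ and to $0$ for $\mu=\tau$. So the Wronskian is unbounded, provided that at $\tau=1$ we have $\ell_0\ne0$ for $\mu=0$ and $\Delta q_0\ne0$ for $\mu=1$. To check these conditions, put $n=\ell-wq$.

For $\mu=0$, (6) becomes $n^+=(1-w^2)n$ and $q^+=w^2q+wn$. Hence $\ell_0=n_0+q_0>0$.

For $\mu=1$, it becomes $n^+=(1-w^2)n+wq$ and $q^+=wn-(1-w^2)q$. The polar angle $\phi_t$ of the nonzero vector $(n_t,q_t)$ then obeys
$$
\phi_{t+1}=\vartheta_t-\phi_t,\qquad \vartheta_t=\arctan\frac{w_t}{1-w_t^2}\qquad(t<0).
$$
The $\vartheta_t$ increase to $\vartheta_{-1}=\pi/4$. So $\phi_0=\pi/4-\vartheta_{-2}+\vartheta_{-3}-\cdots$ lies in $(0,\pi/4)$, and $\Delta q_0=n_0-q_0\ne0$. ∎

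### C.2 Learning one mode

Fix $\tau<1/8$ as in Lemma 10. **Stage $i$**, for $0\le i\le r$, is the problem with target $(\tau I_i\ \ 0)\in\mathbb R^{i\times(i+r)}$ and width $r$. At stage $0$, every point is a minimizer.

In the rest of this appendix, $A$ denotes the first $i$ rows of the first factor, $U$ its last $r$ rows, and $N=U^\top U$. Pad $A$ and $B$ with zero rows to size $r\times r$, and let $\Pi_i$ project onto the first $i$ coordinates. With $E=\tau\Pi_i-BA^\top$ and $M=BN$, GD gives
$$
\Delta A=E^\top B,\qquad \Delta B=EA-M,\qquad \Delta N=-B^\top M-M^\top B+B^\top BM^\top B, \tag{7}
$$
and $\Lambda=A^\top A+N-B^\top B$. In the coordinates $(A,B,N)$, the reference minimizer is $\bar p_i=(\sqrt\tau\Pi_i,\sqrt\tau\Pi_i,0)$.

Let $L=\sum_{j=1}^r1/j$, $\omega(0)=1$, and $\omega(j)=1/(L|j|)$ for $j\ne0$. Summing over $1\le i\le r$,
$$
\sum_i\omega(j-i)\le3,\qquad \sum_i\omega(j-i)\,\omega(l-i)\le12\,\omega(j-l). \tag{8}
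$$
The second bound holds because one of $|j-i|$ and $|l-i|$ is at least $|j-l|/2$. Define
$$
\|F\|_*=\max_{j,l}\frac{|F_{jl}|}{\omega(j-l)},\qquad \|F\|_i=\max_{j,l}\frac{|F_{jl}|}{\omega(j-i)\,\omega(l-i)} .
$$
By (8), with absolute constants,
$$
\|F\|\lesssim\|F\|_*\lesssim\|F\|_i,\qquad \|FF'\|_*\lesssim\|F\|_*\|F'\|_*,\qquad \|FF'\|_i+\|F'F\|_i\lesssim\|F\|_*\|F'\|_i. \tag{9}
$$
For a triple $h$ of matrices, norms are maxima over the components, and $|h|_{jl}$ is the largest modulus among its $(j,l)$ and $(l,j)$ entries.

**Lemma 11.** Fix $\zeta>0$. There are $C$ and $\rho_0$, independent of $r$ and $i$, with the following property. Let $p=\bar p_{i-1}+h$ be a minimizer of stage $i-1$, with $\|h\|_*\le\rho\le\rho_0$. In stage $i$, the set $W^u(p)$ contains an orbit converging to a minimizer $p'=\bar p_i+h'$, with $h'$ continuous in $h$. Write $\Lambda$ and $\Lambda'$ for the two imbalances, and $\epsilon_{jl}=C\rho^2\omega(j-i)\omega(l-i)$. Then:

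1. If $i\notin\{j,l\}$, then $|h'|_{jl}\le|h|_{jl}+\epsilon_{jl}$ and $|\Lambda'_{jl}-\Lambda_{jl}|\le\epsilon_{jl}$.
2. For all $j$, $|h'|_{ij}\le C|h|_{ij}+\epsilon_{ij}$.
3. For $j\ne i$, $|\Lambda'_{ij}-f\Lambda_{ij}|\le\epsilon_{ij}$, where $f=u(\zeta)$ if $j>i$ and $f=v(\zeta)$ if $j<i$.

*Proof.* Write the current triple as $p+z$. We first allow arbitrary small complex $h$ with the same zero rows. For this purpose, subtract from $E$ and $M$ the constants that make them equal to $\tau e_ie_i^\top$ and $0$ at $z=0$. These constants vanish when $p$ is a minimizer of stage $i-1$.

Then (7) becomes a polynomial map $z^+=F_h(z)$ with $F_h(0)=0$. Measure $h$ in $\|\cdot\|_*$ and $z$ in $\|\cdot\|_i$. By (9), the coefficients of this map are bounded independently of $r$ and $i$.

*Leaving the saddle.* The operator $DF_0(0)$ acts separately on each index pair $\{j,l\}$, by one of finitely many matrices. Its eigenvalues are $1+\tau$ and numbers in $(0,1]$. The difference $F_h-DF_0(0)$ has Lipschitz constant $O(\|h\|_*+\|z\|_i)$.

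The Lyapunov–Perron contraction, on backward sequences decaying at rate $(1+\tau/2)^{-|t|}$, therefore has uniform constants. Fix a sufficiently negative $t_0$. We obtain a unique small decaying backward orbit whose unstable component at time $t_0$ is $w_{t_0}(e_ie_i^\top,e_ie_i^\top,0)$. It is holomorphic in $h$, and for $h=0$ it is $z_t=w_t(e_ie_i^\top,e_ie_i^\top,0)$.

*Convergence.* After a fixed number of further steps, and for small $\rho_0$, the quantities $\|E\|_i$, $\|M\|_i$ and $\|p+z-\bar p_i\|_*$ are as small as we wish. From (7),
$$
E^+=E-BB^\top E-(EA-M)(A^+)^\top,
$$
$$
M^+=(I-BB^\top)(M-BM^\top B)+(EA-M)N^+ .
$$
With coefficients frozen at $\bar p_i$, these linear equations read
$$
E^+=(1-2\tau)E+\sqrt\tau M\Pi_i,\qquad M^+=(1-\tau)(M-\tau\Pi_iM^\top\Pi_i).
$$
They contract $\|E\|_i+K\|M\|_i$ for a large $K=K(\tau)$. By (9), the contraction persists near $\bar p_i$, and $\|\Delta z\|_i$ is bounded by a constant times this norm. So the orbit stays near $\bar p_i$ and converges geometrically.

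Consequently $h'-h$ and $\Lambda'-\Lambda$ are uniformly bounded holomorphic functions of $h$, with values in the $\|\cdot\|_i$ norm, and they vanish at $h=0$. By Cauchy's estimate, each equals its linear part up to $O(\rho^2)$ in that norm.

*The linear part.* The reference orbit is diagonal, so the variational equations also act separately on each pair $\{j,l\}$. The parameter $h$ enters them only through products with $e_ie_i^\top$. The linear parts therefore vanish when $i\notin\{j,l\}$. This proves (1) and (2).

For (3), let $p$ be a real minimizer. Changing $h$ by $O(\rho^2)$ in $\|\cdot\|_*$ makes it satisfy the linearized constraints of stage $i-1$ exactly, so it suffices to treat such $h$. The $i$th rows $a,b$ of $A,B$ obey
$$
(a-b)^+=(a-b)\bigl((1-\tau)I-B^\top B\bigr)+b\Lambda .
$$
Put $q=a_j-b_j$, $\ell=\Lambda_{ij}$ and $\mu=\tau\mathbf 1_{j<i}$. Linearizing this equation gives the first equation of (6). Linearizing (1) gives $\Delta\ell=\Delta w\,\Delta q+w^2\mu N_{ij}$. If $\mu\ne0$, then $N_{ij}$ vanishes to first order at $t=-\infty$ and is multiplied by $(1-w^2)(1-\tau)$ at each step, so it stays zero. This is the second equation of (6), and (3) follows.

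*Returning to the factors.* When $p$ is a real minimizer, uniqueness of the backward orbit shows that $N_t$ is real and symmetric. Then $N^+=(I-B^\top B)N(I-B^\top B)$. Let $U_p$ be the $U$-block of $p$, and set
$$
U_t=\lim_{s\to-\infty}U_p(I-B_s^\top B_s)\cdots(I-B_{t-1}^\top B_{t-1}).
$$
The factors are contractions and $U_pB_s^\top\to0$ geometrically. So the limit exists, $U_t^\top U_t=N_t$, and $U_t\to U_p$ as $t\to-\infty$. Finally, $\|U_tB_t^\top\|^2=\|M_tB_t^\top\|$ decays geometrically as $t\to+\infty$, so $U_t$ converges. ∎

### C.3 Proof of Proposition 6

Define a symmetric $r\times r$ matrix by
$$
T_{jl}=\frac{(-1)^j}{j-l}\ \text{ if $j-l$ is odd},\qquad T_{jl}=0\ \text{ otherwise}.
$$
The Fourier series $\sum_{n\text{ odd}}e^{in\phi}/n$ has modulus $\pi/2$ almost everywhere, so $\|T\|\le\pi/2$. For a small $\gamma>0$, start at stage $0$ from
$$
N=\frac\gamma L(2I+T),\qquad U=N^{1/2}.
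$$
For large $r$, we have $\|N\|_*\le\gamma$ and $\|U\|^2\le4\gamma/L<1/\log r$.

Apply Lemma 11 for $i=1,\dots,r$, using $\zeta_1$ at odd stages and $\zeta_2$ at even stages. Call the resulting minimizers $p_i=\bar p_i+h_i$. Each index pair is multiplied by $C$ at most twice, and its errors sum to $O(\rho^2\omega(j-l))$ by (8). So if all earlier deviations are at most $\rho$, then $\|h_i\|_*\le C'(\gamma+\rho^2)$. Taking $\rho=2C'\gamma$ closes the induction for small $\gamma$, uniformly in $r$.

The same estimates give $\Lambda(p_r)_{jj}=O(\gamma/L+\gamma^2)$ and, for $j<l$,
$$
\Lambda(p_r)_{jl}=u(\zeta_{(j)})\,v(\zeta_{(l)})\,\frac\gamma L\,T_{jl}+O(\gamma^2\omega(j-l)),
$$
where $\zeta_{(j)}$ is the value used at stage $j$. The sum of $1/(l-j)$ over $j<l$ with $j$ odd and $l$ even is $rL/4+O(r)$. The same holds with the parities exchanged, and $T_{jl}$ has opposite signs in the two cases. Therefore
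$$
\frac1r\,\mathbf 1^\top\Lambda(p_r)\mathbf 1=\frac{\Theta\gamma}{2}+O(\gamma^2+\gamma/L).
$$

Fix $\gamma$ small and put $g_1=\Theta\gamma/4$. For large $r$, we get $\lambda_{\max}(\Lambda(p_r))\ge g_1$ and $\|\Lambda(p_r)\|\le\tau$. As $\gamma$ is decreased continuously to $0$, the top eigenvalue passes through every $g\in(0,g_1)$.

It remains to approximate this chain by single orbits. Let $Z_i$ be the closure of the union of all stage-$i$ orbits with $\|x_0\|^2<1/\log r$. Clearly $p_0\in Z_0$. By (2) and (3), each $p_i$ is regular in stage $i$, has no expanding direction there, and stays regular when the next mode is added.

Suppose $p_{i-1}\in Z_{i-1}$. By Lemma 2(3), small initializations converge to points arbitrarily near $p_{i-1}$, and this persists under perturbation. We may arrange that their orbits are nonsingular in stage $i$, because each Jacobian determinant is a polynomial in the initialization that is nonzero at the origin. Lemma 2(1)–(2) gives $W^u(p_{i-1})\subseteq Z_i$, so $p_i\in Z_i$. A final application of Lemma 2(3), at $p_r$, completes the proof. ∎

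## Appendix D. Proof of Theorem 3

### D.1 Transfer to the top singular value

Consider the width-one problem with target $\operatorname{diag}(\sigma,ab)$, for parameters $(\sigma,a,b)$ near $(1,0,0)$.

The fixed point $A=(0,a)^\top$, $B=(0,b)^\top$ has one multiplier near $2$, and its others have modulus at most $1$. It therefore has an unstable curve.

The fixed points $A=(a',0)^\top$, $B=(b',0)^\top$, with $a'b'=\sigma$ and $a'$ near $1$, have one multiplier equal to $1$, one near $-1$ and two near $0$. Let $\Sigma$ be the union of their local strong stable manifolds for the last two multipliers. It is a hypersurface.

Both the curve and $\Sigma$ are analytic, jointly in the parameters. This follows from the Lyapunov–Perron construction, which does not require invertibility on the contracting subspace.

**Lemma 12.** There is an analytic family of orbits $(\Gamma_t(\sigma,a,b))_{t\in\mathbb Z}$ on the unstable curve, with $\Gamma_0$ a transverse intersection of that curve with $\Sigma$. The imbalance $g'$ of the forward limit vanishes when $a=b$. For an absolute constant $c_1>0$, it satisfies $g'\ge c_1(a^2-b^2)$ when $a\ge b>0$.

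*Proof.* At $(1,0,0)$, the unstable curve lies on the line $A=B=(w,0)^\top$, where $w^+=w(2-w^2)$. Take the orbit with $w_{-1}=(\sqrt5-1)/2$ and $w_0=1$. The derivative $2-3w^2$ is nonzero along it. At $w=1$, the line is the eigendirection for the multiplier $-1$, so it is transverse to $\Sigma$. The implicit function theorem gives the family.

By uniqueness, $g'$ is odd under $a\leftrightarrow b$ and even under $(a,b)\mapsto(-a,-b)$. Hence
$$
g'=(a-b)\bigl(c_0(\sigma)(a+b)+O(a^2+b^2)\bigr).
$$
To find the sign of $c_0(1)$, take $\sigma=1$ and $b=0$. To first order in $a^2$, the difference $q=A_1-B_1$ satisfies $q^+=w^2q+wA_2^2$ with $q_{-\infty}=0$. The forcing is nonnegative and not identically zero, and $w_t=1$ for $t\ge0$. So $g'=2q_\infty$ has a positive $a^2$ coefficient, that is, $c_0(1)>0$. ∎

### D.2 Choice of the singular values

A **block** is the problem of Proposition 6 with one added mode of strength $\sigma$. Up to rotation, a minimizer from that proposition has $U=0$ and diagonal entries $(\sqrt\tau e^{\chi_j},\sqrt\tau e^{-\chi_j})$, with $1>\chi_1\ge\dots\ge\chi_r>-1$. Let its first column follow $\Gamma(\sigma,\sqrt\tau e^{\chi_1},\sqrt\tau e^{-\chi_1})$, and keep the other columns fixed.

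Take the direct sum of $k$ such orbits. Let $\mathcal D_t$ be $\det DG$ at its point of time $t\in\mathbb Z\cup\{\pm\infty\}$. This is an analytic function of $\sigma$, $\sqrt\tau$ and all the $\chi$'s, on a connected domain containing $\tau=0$.

At $\tau=0$, the point is $(w_tI_k,w_tI_k)\oplus0$. The eigenvalues of $DG$ are then among
$$
1,\qquad 1-w_t^2,\qquad 1+\sigma-w_t^2,\qquad 1+\sigma-3w_t^2,\qquad 1-\sigma\pm w_t^2 .
$$
For finite $t<0$, these are nonzero at $\sigma=1$. For the remaining $t$, we have $w_t^2\in\{0,\sigma\}$, and they are nonzero for $\sigma\ne1$ near $1$. So no $\mathcal D_t$ vanishes identically.

By Fubini's theorem, almost every pair $(\sigma,\tau)$ has the following property: for all $k$, $r$ and $t$, the function $\mathcal D_t$ is a nonzero analytic function of the $\chi$'s. Fix a small $\tau$ for which Proposition 6 holds and almost every $\sigma$ has this property. Then fix such a $\sigma<1$ with
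$$
2\sqrt{1-\sigma^2}<c_1g_1 .
$$

By Lemma 12 and continuity, there is $\kappa>\alpha_c$ such that every level in $(\alpha_c,\kappa)$ is the final level of some $\Gamma$ with initial imbalance in $(0,g_1)$. Proposition 5 supplies an integer $k$ and a repelling minimizer for $\sigma I_k$, with levels below $\kappa$, that is not safe. None of these choices depends on $r$.

### D.3 Assembly

Let $r$ be large. Suppose, for contradiction, that in the direct sum of $k$ blocks every point with $\|x\|^2<1/\log r$ is tame. Fix a repelling $\boldsymbol\alpha\in(\alpha_c,\kappa)^k$.

By Proposition 6 and Lemma 2(3), there is a nonempty open set of $k$-tuples of small initializations whose limits lead, through $\Gamma$, to final levels $\widetilde{\boldsymbol\alpha}$ as close to $\boldsymbol\alpha$ as we wish. We choose a tuple in this set such that:

- the direct sum of its orbits, with the modes of strength $\sigma$ added, is nonsingular;
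- every $\mathcal D_t$ is nonzero at the $\chi$'s of its limits.

Such a tuple exists by Baire's theorem. The first requirement is a countable family of open dense conditions, because each determinant is a polynomial that is nonzero at the origin. The conditions in the second are open by continuity. They are dense because the limit map is open at tuples meeting the first requirement.

We now have a nonsingular orbit converging to a saddle, followed by a nonsingular connecting orbit from that saddle to a point $p(\widetilde{\boldsymbol\alpha})\oplus q$. By (2), (3) and $\mathcal D_{\pm\infty}\ne0$, both fixed points are regular, and so are their restrictions to each block.

Within one block, the final point has exactly one expanding direction, with Hessian eigenvalue $\widetilde\alpha_i+\sigma^2/\widetilde\alpha_i$. Its local center-stable manifold is therefore a hypersurface, made of points that converge to nearby fixed points. This hypersurface meets the width-one subsystem transversally, in $\Sigma$. By Lemma 12 and nonsingularity, the unstable curve crosses it transversally at a late point of $\Gamma$.

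Take an arbitrarily short arc of the curve around this crossing. By Lemma 2(1), for every large $T$ there is an arc of small initializations whose $T$th image is uniformly close to it. The endpoints of this image lie on opposite sides of the hypersurface, so one of its points lies on the hypersurface.

Do this in each block, with the same $T$ and the same time index on $\Gamma$, and take the direct sum. The resulting orbit starts at a safe point. It stays arbitrarily close to the compact set formed by the two nonsingular orbits and their limits, so it is itself nonsingular. It converges to a fixed point arbitrarily close to $p(\widetilde{\boldsymbol\alpha})\oplus q$.

By Lemma 2(1)–(2), $p(\widetilde{\boldsymbol\alpha})\oplus q$ is good, and hence so is $p(\widetilde{\boldsymbol\alpha})$. The vectors $\widetilde{\boldsymbol\alpha}$ obtained in this way are dense among the repelling vectors in $(\alpha_c,\kappa)^k$. By the third fact of Appendix B.2, all these minimizers are safe. This contradicts the choice of $k$.

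Thus some point with $\|x\|^2<1/\log r$ escapes. Put $c=\sigma$. Given $s\in[c,1)$ and a large $d$, take $r=\lfloor d/(3k)\rfloor$, add a mode of strength $s$, and pad all matrices with zeros to size $d\times d$. The point still escapes, and $1/\log r\le2/\log d$. Since escape is an open condition, Theorem 3 follows. ∎

## Appendix E. Relation to prior work

**Certificates.** The closest work is [12], which builds on the scalar analysis of [10] and the large-step results of [14]. The question studied here, and the use of a quotient–remainder identity, come from [12]. Its general-spectrum conjecture concerns width one and is not contradicted by our results. Theorem 3 refutes the spectral-norm analogue at arbitrary width.

**General width.** The guarantees of [6, 15] use initializations that shrink with the dimension, and the step size in the finite-width result of [16] can deteriorate with it. These are sufficient conditions, mostly for random initializations. Theorem 3 shows that dimension dependence is unavoidable for guarantees that hold on a whole spectral ball near the threshold.

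**Self-stabilization.** The catapult phase was described in [9] and the edge of stability in [2]. That an unstable oscillation lowers its own Hessian eigenvalue is the self-stabilization mechanism of [3], and the expansion in Lemma 9 is of the kind used there and in [11]. The convergence theorems of [11] assume a simple top eigenvalue. Divergence caused by a second singular value was observed numerically in [1], above the stability threshold. Theorem 4 applies below that threshold, where stable minimizers exist.

**Tools.** The logarithmic norm of triangular truncation, witnessed by the Hilbert matrix, is classical [8]. The norms of Appendix C adapt the idea of matrix algebras with off-diagonal decay [5]. Lemma 2(1) is a form of the inclination lemma.
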